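\documentclass[11pt, oneside]{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newcommand\Ex{{\mathbb E}}
\newcommand\R{{\mathbb R}}
\newcommand\LL{{\mathbb L}}
\newcommand\cA{{\mathcal A}}
\newcommand\cB{{\mathcal B}}
\newcommand\cC{{\mathcal C}}
\newcommand\cE{{\mathcal E}}
\newcommand\cH{{\mathcal H}}
\newcommand\cO{{\mathcal O}}
\newcommand\cX{{\mathcal X}}
\newcommand\cY{{\mathcal Y}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Beta ensembles at high temperature, associated string equations and a sum rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the three classical weights, the empirical distribution of a beta ensemble converges, as $\beta N\to 2c\in[0,\infty)$, to a measure of associated Hermite, Laguerre or Jacobi polynomials. We find the corresponding description for every confining polynomial potential on the line, and for Laguerre and Jacobi weights with a polynomial potential. The Jacobi matrix of the limit is the unique admissible solution of Freud's string equations with the index $n$ replaced by $n+c$. These are the critical point equations of an explicit action, for which we prove a sum rule: the excess action of a measure equals the $H^{1/2}$ energy of its logarithmic density with respect to the limit, plus $c$ times a relative entropy. This gives a theorem of Killip--Simon type for all these Jacobi matrices, including the unbounded ones. For example, a Jacobi matrix is a Hilbert--Schmidt perturbation of the Hermite matrix if and only if its measure is $e^{u(x)-x^2/2}dx$ with $u\in\dot H^{1/2}(\R)$.
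\end{abstract}

\section{Introduction}
A beta ensemble with weight $w$ on an interval $I$ consists of $N$ particles whose joint density is proportional to
\begin{equation}\label{joint}
	\prod_{i<j}|\lambda_j-\lambda_i|^\beta\prod_{l=1}^N w(\lambda_l),\qquad \lambda_i\in I,\quad \beta>0.
\end{equation}
Let $V$ be a real polynomial and let $a,b>-1$. We consider three types of weights, each with a polynomial $\sigma$ vanishing at the end points of $I$:
\[
\begin{array}{lllll}
\text{(G)} & I=\R, & w=e^{-V}, & \sigma=1, & \deg V=2d\ge2,\\
\text{(L)} & I=[0,\infty), & w=x^ae^{-V}, & \sigma=x, & \deg V=d\ge1,\\
\text{(J)} & I=[0,1], & w=x^a(1-x)^be^{-V}, & \sigma=x(1-x). &
\end{array}
\]
In (G) and (L) the leading coefficient of $V$ is positive. No convexity is assumed. The classical weights correspond to $V=x^2/2$, $V=x$ and $V=0$, respectively.

In the high temperature regime $\beta N\to2c\in[0,\infty)$, the empirical distribution $L_N=N^{-1}\sum_i\delta_{\lambda_i}$ converges to the probability measure $\nu_c$ which solves
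\begin{equation}\label{TBA}
	\nu_c(x)=Z^{-1}w(x)e^{2cU_c(x)},\qquad U_c(x)=\int\log|x-y|\,d\nu_c(y);
\end{equation}
see \cite{GZ,Lambert,NT}. (We use the same letter for a measure and its density.) This equation also governs the generalized Gibbs ensembles of the Toda chain \cite{Spohn}. For the classical weights its solution has a striking form. It is a measure of associated Hermite polynomials in the Gaussian case \cite{ABG,DS} and of associated Laguerre polynomials in the Laguerre case \cite{TTL}. In the Jacobi case, H.\,D.~Trinh and K.\,D.~Trinh \cite{TT} obtained a new model of associated Jacobi polynomials, their Model III. In each case the recurrence coefficients are essentially those of $w$ with $n$ shifted to $n+c$. These results, and later ones such as \cite{FM,NTT2,NTT3}, rely on exact formulas for the classical ensembles. The purpose of this paper is to show that the shift has nothing to do with exact solvability. What is shifted in general is the system of equations that the coefficients satisfy.

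We need some notation. Let $\mu$ be a probability measure on $I$ with infinite support and finite moments. Its orthonormal polynomials satisfy
\[
	xP_n=b_{n+1}P_{n+1}+a_{n+1}P_n+b_nP_{n-1},\qquad n\ge0,\quad b_0=0,
\]
and its Jacobi matrix $J$ has diagonal $(a_n)_{n\ge1}$ and off-diagonal $(b_n)_{n\ge1}$. We describe $J$ by a sequence of \emph{coordinates} $y=(y_1,y_2,\dots)$.
\begin{itemize}
\item[(G)] $y=(a_1,b_1,a_2,b_2,\dots)$, with $a_n\in\R$ and $b_n>0$.
\item[(L)] $y=(s_1,t_1,s_2,t_2,\dots)$, with $s_n,t_n>0$, where $a_n=s_n^2+t_{n-1}^2$, $b_n=s_nt_n$ and $t_0=0$.
\item[(J)] $y=(p_1,q_1,p_2,q_2,\dots)$, with $p_n,q_n\in(0,1)$, where $J$ is as in (L) with $s_n^2=p_n(1-q_{n-1})$, $t_n^2=q_n(1-p_n)$ and $q_0=0$. We also put $\bar s_n^2=(1-p_n)(1-q_{n-1})$.
\end{itemize}
Sequences in these ranges are called \emph{admissible}. The following facts are classical \cite{Chihara,DSt}. The admissible sequences are exactly the coordinates of the measures $\mu$ as above. For each $k$, the map from $(y_1,\dots,y_k)$ to the first $k$ moments is a diffeomorphism onto its image. The upper left $n\times n$ block $J_{[n]}$ satisfies
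\begin{equation}\label{dets}
	\det J_{[n]}=s_1^2\cdots s_n^2\ \text{ in (L), (J)},\qquad \det(1-J_{[n]})=\bar s_1^2\cdots\bar s_n^2\ \text{ in (J)}.
\end{equation}
Define the \emph{action}
\begin{equation}\label{action}
	\cA_c(y)=\sum_{n\ge1}\Big(V(J)(n,n)-(n+c)\log b_n^2-a\log s_n^2-b\log\bar s_n^2\Big),
\end{equation}
where the last term is omitted in (L) and the last two are omitted in (G). The series is formal, but each $y_j$ enters only finitely many terms. Hence its partial derivatives are well defined, and so is $\cA_c(\tilde y)-\cA_c(y)$ when $\tilde y-y$ has finite support.

Our first result identifies the high temperature limit.

\begin{theorem}\label{thm:string}
Let $w$ be of type {\rm(G)}, {\rm(L)} or {\rm(J)}, and let $c\ge0$. The equations
\begin{equation}\label{string}
	\frac{\partial\cA_c}{\partial y_j}=0,\qquad j=1,2,\dots,
\end{equation}
have exactly one admissible solution $y^*$. Its Jacobi matrix $J_c$ is essentially self-adjoint, and its spectral measure is the measure $\nu_c$ in \eqref{TBA}. As $\beta N\to2c$, the empirical distribution $L_N$ converges weakly to this measure, almost surely.
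\end{theorem}

In case (G), the equations \eqref{string} read
\[
	V'(J)(n,n)=0,\qquad b_n\,V'(J)(n,n+1)=n+c,\qquad n\ge1.
\]
For $c=0$ these are Freud's equations, or string equations, for the orthogonal polynomials of $w$ \cite{Freud,Magnus}. For $V=x^4/4+tx^2/2$ with $t\in\R$, the theorem says that $x_n=b_n^2$ is the unique positive solution of the discrete Painlev\'e equation
\[
	x_n(x_{n-1}+x_n+x_{n+1}+t)=n+c,\qquad x_0=0.
\]
Positive solutions of equations of this form were studied in \cite{LQ,ANSV}. For the classical weights the coordinates decouple in \eqref{action}. We get $a_n=0$, $b_n^2=n+c$ in the Gaussian case, $s_n^2=n+c+a$, $t_n^2=n+c$ in the Laguerre case, and
\begin{equation}\label{modelIII}
	p_n^*=\frac{n+c+a}{2n+2c+a+b},\qquad q_n^*=\frac{n+c}{2n+2c+a+b+1}
\end{equation}
in the Jacobi case. The last matrix is Model III of \cite{TT}.

Our second result computes the action exactly in terms of the measure. Let $\sigma(x,y)$ be $1$, $(x+y)/2$ or $(x+y)/2-xy$ in the three cases, and put
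\[
	\cE(u)=\frac1{8\pi^2}\iint_{I\times I}\Big(\frac{u(x)-u(y)}{x-y}\Big)^2\frac{\sigma(x,y)}{\sqrt{\sigma(x)\sigma(y)}}\,dx\,dy .
\]
If a probability measure $\mu$ is equivalent to $\nu_c$ and $\cE(\log\frac{d\mu}{d\nu_c})<\infty$, define
\[
	S_c(\mu)=\cE\Big(\log\frac{d\mu}{d\nu_c}\Big)+c\int\log\frac{d\nu_c}{d\mu}\,d\nu_c .
\]
We will see that the second term is then finite. For all other $\mu$, put $S_c(\mu)=\infty$. Finally, let $\omega_j=j^{1-1/d}$ in cases (G) and (L), and $\omega_j=j$ in case (J).

\begin{theorem}\label{thm:sum}
Let $w$ be of type {\rm(G)}, {\rm(L)} or {\rm(J)}, and let $c\ge0$. Let $\mu$ be a probability measure on $I$ with infinite support, finite moments and coordinates $y$. Put $y^{[k]}=(y_1,\dots,y_k,y^*_{k+1},y^*_{k+2},\dots)$. Then, in $[0,\infty]$,
\begin{equation}\label{sumrule}
	\lim_{k\to\infty}\big(\cA_c(y^{[k]})-\cA_c(y^*)\big)=S_c(\mu).
\end{equation}
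Moreover,
\begin{equation}\label{gem}
	\sum_j\omega_j(y_j-y_j^*)^2<\infty\quad\Longleftrightarrow\quad \mu=e^u\nu_c\ \text{ for some $u$ with }\cE(u)<\infty .
\end{equation}
\end{theorem}

Thus the high temperature limit of \eqref{joint} is the unique ground state of a deterministic chain with finite range interaction. Write $G(t)=t-1-\log t$. For $V=x^2/2$ the sum rule is
\[
	\frac12\sum_{n\ge1} a_n^2+\sum_{n\ge1}(n+c)\,G\Big(\frac{b_n^2}{n+c}\Big)=S_c(\mu),
\]
and \eqref{gem} describes all Hilbert--Schmidt perturbations of the Hermite and associated Hermite matrices. For Model III it is
\[
	\sum_{j\ge1}(j+1+2c+a+b)\Big(y_j^*\log\frac{y_j^*}{y_j}+(1-y_j^*)\log\frac{1-y_j^*}{1-y_j}\Big)=S_c(\mu),
\]
with $y^*$ given by \eqref{modelIII}.

Let us relate this to earlier work. For $a=b=-1/2$, the last identity is the strong Szeg\H o theorem of Golinskii and Ibragimov plus $c$ times Szeg\H o's theorem, for symmetric measures on the circle \cite{GI,Simon}. Ryckman \cite{Ryckman} proved a strong Szeg\H o theorem for perturbations of the free Jacobi matrix. The sum rules of Killip and Simon \cite{KS} and of Gamboa, Nagel and Rouault \cite{GNR} contain the same reversed entropy, with a compactly supported equilibrium measure in place of $\nu_c$. We borrow from \cite{KS} the plan of treating finite perturbations first and then using semicontinuity. Large deviations of the weighted spectral measure of the Gaussian beta ensemble at high temperature are studied in \cite{GN}. To our knowledge, Theorem~\ref{thm:sum} is new in cases (G) and (L) even for $c=0$.

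The form of \eqref{action} is suggested by two earlier ideas. Krishnapur, Rider and Vir\'ag \cite{KRV} use an action for $N\times N$ Jacobi matrices, with coefficients proportional to $N-n$, whose minimizer has the Fekete points as eigenvalues. In \cite{DS,TT} the classical limits are obtained from frozen matrices by the substitution $N\to-c$. Our proofs use neither a matrix model nor this duality.

Section 2 characterizes $\nu_c$ by a loop equation. Sections 3 and 4 prove the two theorems. Section 5 shows, in case (G), how close $\nu_c$ is to a measure of associated polynomials in the literal sense. The positive constants $C$ and $\varepsilon$ may change from line to line.

\section{Beta ensembles at high temperature}
The convergence of $L_N$ and equation \eqref{TBA} are known, as recalled above. We include proofs because we need a characterization of $\nu_c$ which assumes no regularity. The Riccati argument below was used for classical weights in \cite{ABG,FM}.

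Write $\Delta R(x,y)=(R(x)-R(y))/(x-y)$, with the value $R'(x)$ on the diagonal. For $R=\sigma f$ with $f$ smooth, put
\[
	\Lambda(\mu;R)=\int\Big(R'+\frac{w'}{w}R\Big)d\mu+c\iint\Delta R\,d\mu\,d\mu .
\]
Note that $\sigma w'/w$ is a polynomial. Throughout the paper, fix $r\in(1,2)$ with $ra>-1$ and $rb>-1$.

\begin{lemma}\label{lem:unique}
There is at most one probability measure $\mu$ on $I$ such that $\int|V|d\mu<\infty$ and $\Lambda(\mu;\sigma f)=0$ for all $f\in C_c^\infty(\R)$. Such a measure satisfies \eqref{TBA}. Its density belongs to $L^r$ and is at most $C(1+|x|)^{2c}w(x)$.
\end{lemma}
\begin{proof}
Let $m(z)=\int(x-z)^{-1}d\mu(x)$. By a cutoff we may take $f(x)=(x-z)^{-1}$ with $\im z>0$. This gives
\begin{equation}\label{riccati}
	\sigma\Big(m'+cm^2-\frac{w'}{w}m\Big)=Q
\end{equation}
for a real polynomial $Q$. Suppose that $0$ is an end point of $I$, and let $\alpha=\mu(\{0\})$. Multiplying \eqref{riccati} by $z$ and letting $z\to0$ vertically gives $\alpha(1+a+c\alpha)=0$, so $\alpha=0$. The end point $1$ is treated in the same way.

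If $c=0$, the hypothesis says that $(\mu/w)'=0$ in the interior of $I$, and we are done. Let $c>0$ and put $h(z)=\exp(-c\int\log(z-x)d\mu(x))$ for $\im z>0$. Then $h'=cmh$, and \eqref{riccati} becomes
\[
	\sigma\big(h''-(w'/w)h'\big)=cQh .
\]
Hence $h$ continues analytically across the interior of $I$. It has no zero there, since a zero of order $k$ would give $\mu$ an atom of mass $-k/c$. So $\mu$ has the density $\im(h'\bar h)/(\pi c|h|^2)$. The Wronskian $\im(h'\bar h)$ is a constant multiple of $w$, which proves \eqref{TBA}.

The logarithmic potential of $\mu$ is at most $C+\log(1+|x|)$. This gives the bound on the density, and hence $\mu\in L^r$. By H\"older's inequality the potential is then continuous and bounded below. If $\mu$ and $\tilde\mu$ are two solutions, then
\[
	0\le\int\log\frac{\mu}{\tilde\mu}\,d(\mu-\tilde\mu)=2c\iint\log|x-y|\,d(\mu-\tilde\mu)\,d(\mu-\tilde\mu)\le0,
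\]
because the logarithmic kernel is negative definite on measures of total mass zero. Thus $\mu=\tilde\mu$.
\end{proof}

\begin{lemma}\label{lem:LLN}
The measure in Lemma~{\rm\ref{lem:unique}} exists. Denoting it by $\nu_c$, we have $L_N\to\nu_c$ weakly, almost surely, as $\beta N\to2c$.
\end{lemma}
\begin{proof}
By Jensen's inequality, the integral of \eqref{joint} is at least $e^{-CN}$. Since $|x-y|\le(1+|x|)(1+|y|)$, it follows that $\Ex\exp(\frac12\sum_i|V(\lambda_i)|)\le e^{CN}$. By the Borel--Cantelli lemma, $\int|V|dL_N$ is almost surely bounded. In particular $(L_N)$ is almost surely tight.

Let $R=\sigma f$ with real $f\in C_c^\infty(\R)$. For small $|t|$, the map $x\mapsto x+tR(x)$ is a diffeomorphism of $I$. Making this change of variables in the integral of \eqref{joint}, we get
\[
	1=\Ex\exp\Big(N\big(t\Lambda(L_N;R)+O(t^2)+o(1)\big)\Big),
\]
with errors uniform in the configuration. By Markov's inequality, the probability that $|\Lambda(L_N;R)|$ exceeds a given positive number is exponentially small in $N$. So $\Lambda(L_N;R)\to0$ almost surely. Apply this to a countable family of functions $f$ which is $C^1$-dense among those supported in $[-k,k]$, for every $k$. Since $\Lambda(\cdot\,;R)$ is weakly continuous, almost surely every limit point of $(L_N)$ satisfies the hypotheses of Lemma~\ref{lem:unique}.
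\end{proof}

\begin{lemma}\label{lem:poly}
A probability measure $\mu$ on $I$ with finite moments satisfies $\Lambda(\mu;R)=0$ for all $R\in\sigma\R[x]$ if and only if $\mu=\nu_c$.
\end{lemma}
\begin{proof}
The measure $\nu_c$ has exponential tails, so it satisfies these equations by a cutoff. Conversely, let $\mu$ satisfy them and let $m_k$ be its moments. In case (G), take $R=x^{2k+1}$. Since $xV'\ge\varepsilon x^2-C$ and $|m_im_{2k-i}|\le m_{2k}$, we get $m_{2k+2}\le C(k+1)m_{2k}$. In case (L), the choice $R=x^{k+1}$ and the bound $xV'\ge\varepsilon x-C$ give $m_{k+1}\le C(k+1)m_k$. Thus $\int e^{\varepsilon|x|}d\mu<\infty$ in all three cases.

The function $t\mapsto\Lambda(\mu;\sigma e^{itx})$ is therefore analytic in a strip around $\R$. All its derivatives vanish at $0$, so it is identically zero. By Fourier inversion, $\mu$ satisfies the hypotheses of Lemma~\ref{lem:unique}.
\end{proof}

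\section{String equations}
Let $\mu$ have coordinates $y$. Let $\dot y$ be a finitely supported sequence, and use a dot for the derivative in the direction $\dot y$. Then $\dot J$ has finitely many non-zero entries. We attach to it the polynomial
\begin{equation}\label{R}
	R=\sum_{k,l}\dot J(k,l)P_{k-1}P_{l-1}=\sum_n\big(\dot a_nP_{n-1}^2+2\dot b_nP_{n-1}P_n\big).
\end{equation}
Differentiating the recurrence relation and summing by parts gives
\begin{equation}\label{green}
	R=b_n(\dot P_{n-1}P_n-\dot P_nP_{n-1})\quad\text{for all large }n.
\end{equation}
By \eqref{dets}, at the end points of $I$ we have
\begin{equation}\label{ratios}
	\frac{P_n(0)}{P_{n-1}(0)}=-\frac{s_n^2}{b_n},\qquad \frac{P_n(1)}{P_{n-1}(1)}=\frac{\bar s_n^2}{b_n}.
\end{equation}

\begin{lemma}\label{lem:variation}
The map $\dot y\mapsto R$ is a linear bijection from finitely supported sequences onto $\sigma\R[x]$, and
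\[
	\dot\cA_c=-\Lambda(\mu;R).
\]
\end{lemma}
\begin{proof}
For large $n$ the ratios \eqref{ratios} do not vary. So by \eqref{green}, $R$ vanishes at the end points of $I$, that is, $\sigma$ divides $R$. In the list $a_1,b_1,a_2,b_2,\dots$, the last entry that depends on $y_j$ is entry number $j+\deg\sigma$, and its derivative in $y_j$ is non-zero. Hence the $j$th unit vector is mapped to a polynomial of degree exactly $j-1+\deg\sigma$. This proves the first claim.

The leading coefficient of $P_n$ is $1/b_n$ times that of $P_{n-1}$. By orthogonality,
\begin{equation}\label{first}
	\int(P_n^2)'d\mu=0,\qquad\int(P_{n-1}P_n)'d\mu=\frac n{b_n}.
\end{equation}
Next, for $k\le n$ write
\[
	\Delta(P_kP_n)(x,y)=P_k(x)\Delta P_n(x,y)+P_n(y)\Delta P_k(x,y).
\]
The second term has integral zero in $y$. As a polynomial in $x$, $\Delta P_n$ has degree $n-1$ and the same leading coefficient as $P_n$. Therefore
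\begin{equation}\label{second}
	\iint\Delta(P_n^2)\,d\mu\,d\mu=0,\qquad\iint\Delta(P_{n-1}P_n)\,d\mu\,d\mu=\frac1{b_n}.
\end{equation}
The identities \eqref{first} and \eqref{second} hold for every measure, and they are the origin of the shift. Together they give
\[
	\int R'd\mu+c\iint\Delta R\,d\mu\,d\mu=\sum_n(n+c)\frac{2\dot b_n}{b_n}.
\]

Finally, let $\mu_n$ be the spectral measure of $J_{[n]}$, with $n$ large. The eigenvectors of $J_{[n]}$ are given by the values of $P_0,\dots,P_{n-1}$ at the eigenvalues. Hence $\tr(\dot Jf(J_{[n]}))=\int fR\,d\mu_n$ for every function $f$ on the spectrum. Take
\[
	f=\frac{w'}w=-V'+\frac ax-\frac b{1-x},
\]
omitting the terms absent from $w$. Then $fR$ is a polynomial, so $\int fR\,d\mu_n=\int fR\,d\mu$ for large $n$. Thus $\int(w'/w)R\,d\mu$ is the derivative of
\[
	-\tr V(J_{[n]})+a\log\det J_{[n]}+b\log\det(1-J_{[n]}).
\]
By \eqref{dets}, this accounts for the remaining terms of $-\dot\cA_c$.
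\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{thm:string}}]
Let $y$ be admissible and let $\mu$ be any measure on $I$ with these coordinates. By Lemma~\ref{lem:variation}, $y$ solves \eqref{string} if and only if $\Lambda(\mu;\cdot)$ vanishes on $\sigma\R[x]$. By Lemma~\ref{lem:poly}, this means that $\mu=\nu_c$. Since $\nu_c$ has exponential tails, it is determined by its moments, so $J_c$ is essentially self-adjoint. The convergence is Lemma~\ref{lem:LLN}.
\end{proof}

\section{The sum rule}
We first prove \eqref{sumrule} when finitely many coordinates are changed. The key point is then that these finite perturbations are dense in a strong topology on the spectral side. No asymptotics of orthogonal polynomials are needed. In this section we write $\nu=\nu_c$, $U=U_c$ and $S=S_c$. For a function $u$ on $I$, put $\mu^u=e^u\nu/\int e^ud\nu$, so that
\begin{equation}\label{Su}
	S(\mu^u)=\cE(u)+c\Big(\log\int e^ud\nu-\int u\,d\nu\Big)\ge\cE(u).
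\end{equation}

\medskip
\noindent{\bf Step 1. Function spaces.}
We parametrize $I$ by $x=X(\theta)$ with $\theta\in\LL$:
\[
\begin{array}{llll}
\text{(G)} & \LL=\R, & X=\theta, & \varrho=1,\\
\text{(L)} & \LL=\R, & X=\theta^2, & \varrho=2,\\
\text{(J)} & \LL=\R/2\pi{\mathbb Z}, & X=(1-\cos\theta)/2, & \varrho=2.
\end{array}
\]
A function $u$ on $I$ is identified with the even function $u\circ X$. We also use the odd lift $\xi^\flat=(\xi\circ X)\sgn X'$. In case (G), the words ``even'' and ``odd'' impose no restriction. A change of variables gives
\[
	\cE(u)=\frac1{8\pi^2\varrho}\iint_{\LL\times\LL}\frac{(u(\theta)-u(\theta'))^2}{|\theta-\theta'|^2}\,d\theta\,d\theta',
\]
where $|\theta-\theta'|$ means $|e^{i\theta}-e^{i\theta'}|$ on the circle.

Let $\cH$ be the Fourier multiplier $-i\sgn k$ on $\LL$, and let $H\xi(x)=\mathrm{p.v.}\int\xi(y)(x-y)^{-1}dy$. By the theorem of M.~Riesz, $\cH$ is bounded on the Banach algebra $W^{1,r}(\LL)$. The elements of this algebra are H\"older continuous, and vanish at infinity when $\LL=\R$. Suppose that $\xi$ is integrable and $\xi^\flat\in W^{1,r}$. Changing variables and using Plemelj's formula, we have
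\begin{equation}\label{plemelj}
	H\xi=\pi\cH\xi^\flat,\qquad \int\frac{\xi(y)\,dy}{y-X(\theta+i0)}=-\pi\cH\xi^\flat+i\pi\xi^\flat .
\end{equation}

Let $\cY$ be the Banach space of real even functions in $W^{1,r}(\LL)$, with mean zero in case (J). The bilinear form of $\cE$ is $\cE(u,v)=-(4\pi\varrho)^{-1}\int_\LL u'\,\cH v\,d\theta$. It is continuous on $\cY$, because $W^{1,r}\subset L^{r/(r-1)}$. Since $\cH^2\xi^\flat=-\xi^\flat$,
\begin{equation}\label{pairing}
	2\cE(u,2H\xi)=\int_I\frac{du}{dx}\,\xi\,dx,\qquad u\in\cY .
\end{equation}
The map $u\mapsto\mu^u$ is injective on $\cY$. The moments of $\mu^u$ and $S(\mu^u)$ are $C^1$ functions on $\cY$.

Put $g=(\sigma\nu)^\flat$. We claim that
\begin{equation}\label{g}
	g\in W^{1,r}(\LL),\qquad\text{and}\quad e^{\varepsilon\theta^2}g\in W^{1,r}(\R)\ \text{ in cases (G), (L)}.
\end{equation}
Indeed $U'=H\nu\in L^r(dx)$, so the $L^r$ norm of $(U\circ X)'$ on $[-T,T]$ grows at most polynomially in $T$. Near the end point $0$, the function $(\sigma w)^\flat$ is $|\theta|^{2a+2}\sgn\theta$ times a smooth function, and $r(2a+1)>ra>-1$. The end point $1$ is similar. Now \eqref{g} follows from \eqref{TBA}. Note also that $g$ vanishes only over the end points of $I$.

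\begin{lemma}\label{lem:lsc}
{\rm(i)} If $\liminf S(\mu_k)<\infty$, then along a subsequence all moments of $\mu_k$ converge to those of a measure $\mu$ with $S(\mu)\le\liminf S(\mu_k)$. This $\mu$ is determined by its moments.

{\rm(ii)} If $S(\mu)<\infty$, there are $u_k\in\cY$ such that $S(\mu^{u_k})\to S(\mu)$ and all moments of $\mu^{u_k}$ converge to those of $\mu$.
\end{lemma}
\begin{proof}
Let $\cX$ be the Hilbert space of even functions with $\cE(u)<\infty$ and $\int_0^1u\,d\theta=0$, with norm $\cE^{1/2}$. Let $\cE(u)\le M$, and let $u_T$ be the mean of $u$ over a unit interval $T\subset\LL$. Trudinger's inequality for $H^{1/2}$ \cite{Strichartz} gives $\int_Te^{q|u-u_T|}d\theta\le C(q,M)$ for every $q<\infty$. The means over adjacent unit intervals differ by at most $C\sqrt M$. In the variable $\theta$, the density of $\nu$ is in $L^r$, and it has Gaussian decay when $\LL=\R$. By H\"older's inequality,
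\[
	\sup\Big\{\int e^{q|u|}d\nu:\ u\in\cX,\ \cE(u)\le M\Big\}<\infty .
\]
In particular $S(\mu^u)<\infty$ and $\mu^u$ has exponential tails, for every $u\in\cX$.

If $u_k\to u$ weakly in $\cX$, then $u_k\to u$ in $L^2_{\rm loc}(\LL)$ by Rellich's theorem. By the last display, $u_k\to u$ and $e^{u_k}\to e^u$ in $L^2(\nu)$. So the moments converge, and so does the second term of \eqref{Su}. Part (i) now follows from weak compactness and the weak lower semicontinuity of the norm. Part (ii) follows because smooth compactly supported functions are dense in $\dot H^{1/2}(\LL)$ modulo constants.
\end{proof}

\medskip
\noindent{\bf Step 2. Finite perturbations.}

\begin{lemma}\label{lem:finite}
Let $u\in\cY$, and let $\mu=\mu^u$ have coordinates $y$. Let $\delta$ be supported in a fixed finite set, with $\tilde y=y+\delta$ admissible. Then the only measure with coordinates $\tilde y$ is $\mu^{\tilde u}$, for some $\tilde u\in\cY$. The map $(u,\delta)\mapsto\tilde u$ is continuous. It is differentiable in $\delta$ at $\delta=0$, and its derivative in the direction $\dot y$ is $2H(R\mu)$, with $R$ as in \eqref{R}.
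\end{lemma}
\begin{proof}
The matrix $J$ is essentially self-adjoint, hence so is its finite rank perturbation $\tilde J$. Thus the measure $\tilde\mu$ with coordinates $\tilde y$ is unique, and it is supported in $I$. Let $m$ be the Stieltjes transform of $\mu$, and let
\[
	\psi_n(z)=\int\frac{P_n(x)}{x-z}\,d\mu(x)=P_n(z)m(z)+Q_n(z),
\]
where $Q_n$ are the polynomials of the second kind. They satisfy $b_n(P_{n-1}Q_n-P_nQ_{n-1})=1$. A tilde refers to $\tilde\mu$.

Fix $n$ beyond all indices affected by $\delta$. For $z\notin\R$, the sequences $(\psi_k)_{k\ge n-1}$ and $(\tilde\psi_k)_{k\ge n-1}$ are square summable solutions of the same recurrence, so they are proportional. Hence
\[
	D\begin{pmatrix}\tilde m\\1\end{pmatrix}
	=\begin{pmatrix}\tilde P_{n-1}&\tilde Q_{n-1}\\ \tilde P_n&\tilde Q_n\end{pmatrix}^{-1}
	\begin{pmatrix}P_{n-1}&Q_{n-1}\\ P_n&Q_n\end{pmatrix}\begin{pmatrix}m\\1\end{pmatrix}
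	=:\begin{pmatrix}B_1&A_1\\ B&A\end{pmatrix}\begin{pmatrix}m\\1\end{pmatrix}.
\]
The last matrix has real polynomial entries and determinant one, and
\[
	D=A+Bm=b_n(\tilde P_{n-1}\psi_n-\tilde P_n\psi_{n-1}),\qquad B=b_n(\tilde P_{n-1}P_n-\tilde P_nP_{n-1}).
\]
By \eqref{ratios}, $\sigma$ divides $B$. As $z\to i\infty$, we have $\psi_{k}(z)\sim-b_1\cdots b_kz^{-k-1}$, so $D\to D_\infty:=\prod_kb_k/\tilde b_k$. Since $D$ differs from the Stieltjes transform of $B\mu$ by a polynomial,
\begin{equation}\label{D}
	D(z)=D_\infty+\int\frac{B(x)}{x-z}\,d\mu(x).
\end{equation}
By \eqref{g} and \eqref{plemelj}, the boundary values of $D-D_\infty$ belong to the complex space $W^{1,r}(\LL)$.

The polynomials $A$ and $B$ have no common zero. In the interior of $I$ we have $\im m(x+i0)>0$, so $D\ne0$ there. At an end point, $B=0$ and $D=A\ne0$. It follows that $\tilde m$ is continuous up to the interior of $I$, where $\im\tilde m=\im m/|D|^2$. It also follows that $\tilde m=O(1+|m|)$ near an end point, so $\tilde\mu$ has no atom there. Therefore $\tilde\mu=\mu/|D|^2=\mu^{\tilde u}$ with
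\[
	\tilde u=u-2\log|D/D_\infty|\in\cY,
\]
where we subtract the mean in case (J).

The number $D_\infty$ and the coefficients of $B$ are smooth functions of finitely many coordinates of $y$ and $\tilde y$. The map $f\mapsto\log|1+f|$ is $C^1$ on the open set of $f\in W^{1,r}$ for which $1+f$ has no zero. This gives continuity and differentiability. At $\delta=0$ we have $D_\infty=1$ and $B=0$, and $\dot B=R$ by \eqref{green}. The formula for the derivative follows from \eqref{D} and \eqref{plemelj}.
\end{proof}

\begin{lemma}\label{lem:step}
In the setting of Lemma~{\rm\ref{lem:finite}},
\[
	S(\mu^{\tilde u})-S(\mu^u)=\cA_c(\tilde y)-\cA_c(y).
\]
\end{lemma}
\begin{proof}
The segment from $y$ to $\tilde y$ is admissible, and Lemma~\ref{lem:finite} applies at each of its points. So it is enough to show that $\dot S=\dot\cA_c$ at an arbitrary $\mu=\mu^u$ with $u\in\cY$. Put $\xi=R\mu$. By \eqref{Su} and \eqref{pairing},
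\[
	\dot S=\int_Iu'\xi\,dx+2c\int H\xi\,d\mu-2c\int H\xi\,d\nu ,
\]
where primes now denote derivatives in $x$. The operator $H$ is antisymmetric, with $\mu,\nu\in L^r$ and $\xi\in L^{r/(r-1)}$. Hence
\[
	\int H\xi\,d\nu=-\int U'\xi\,dx,\qquad 2\int H\xi\,d\mu=\int\big(H(R\mu)-R\,H\mu\big)d\mu=-\iint\Delta R\,d\mu\,d\mu .
\]
Thus $\dot S=\int(u'+2cU')R\,d\mu-c\iint\Delta R\,d\mu\,d\mu$.

By \eqref{TBA}, $\mu$ is proportional to $we^{u+2cU}$. The function $R\mu$ is absolutely continuous and tends to zero at both ends of $I$. Integrating its derivative gives
\[
	\int(u'+2cU')R\,d\mu=-\int\Big(R'+\frac{w'}wR\Big)d\mu .
\]
So $\dot S=-\Lambda(\mu;R)$, which equals $\dot\cA_c$ by Lemma~\ref{lem:variation}.
\end{proof}

\medskip
\noindent{\bf Step 3. Finite perturbations are dense.}
Let $\cC_0$ be the set of $u\in\cY$ for which the coordinates of $\mu^u$ differ from $y^*$ in finitely many places.

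\begin{lemma}\label{lem:dense}
The set $\cC_0$ is dense in $\cY$.
\end{lemma}
\begin{proof}
Let $\cC$ be the closure of $\cC_0$, and let $u\in\cC$. By the continuity in Lemma~\ref{lem:finite}, finite changes of coordinates keep us in $\cC$. By Lemmas~\ref{lem:variation} and \ref{lem:finite}, for every $R\in\sigma\R[x]$ there is a curve $u_t=u+2tH(R\mu^u)+o(t)$ in $\cC$.

We claim that these tangent vectors are dense in $\cY$. Let $\cY^\flat$ be the space of real odd functions in $W^{1,r}$. The operator $\cH$ maps $\cY^\flat$ onto $\cY$, and multiplication by $e^u$ is invertible on $\cY^\flat$. So it suffices to show that the closure $\mathcal M$ of $\{P(X)g:P\in\R[x]\}$ is $\cY^\flat$.

The space $\mathcal M$ contains $g\cos k\theta$, and also $g\sin k\theta$ in case (G). On the circle, $k$ is an integer and $\cos k\theta$ is a polynomial in $X$. On the line, $k$ is real and the power series converge by \eqref{g}. By Fourier inversion, $\mathcal M$ contains $g\chi$ for all even $\chi\in C_c^\infty(\LL)$, and then for all even compactly supported $\chi\in W^{1,r}$. Since $g$ vanishes only over the end points, $\mathcal M$ contains every element of $\cY^\flat$ with compact support away from them. Such elements are dense, because odd functions vanish over the end points. This proves the claim.

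Suppose that some $v\in\cY$ is not in $\cC$. Apply Ekeland's variational principle \cite{Ekeland} to the distance from $v$ on the complete metric space $\cC$. It gives $u\in\cC$ such that
\[
	\|\tilde u-v\|\ge\|u-v\|-\tfrac12\|\tilde u-u\|\quad\text{for all }\tilde u\in\cC .
\]
Put $\ell=\|v-u\|>0$. Choose a curve $u_t$ as above whose tangent vector is within $\ell/4$ of $v-u$. For small $t>0$,
\[
	\|u_t-v\|\le\ell-\tfrac34\ell t+o(t),\qquad \tfrac12\|u_t-u\|\le\tfrac58\ell t+o(t).
\]
This contradicts the previous inequality.
\end{proof}

\medskip
\noindent{\bf Step 4. The coefficient side.}
Write $\|\delta\|_\omega^2=\sum_j\omega_j\delta_j^2$ and $|\delta|^2=\sum_j\delta_j^2$. Let $\cO$ be the convex set of $\delta\in\ell^2(\omega)$ for which $y^*+\delta$ is admissible. For finitely supported $\delta\in\cO$, put $F(\delta)=\cA_c(y^*+\delta)-\cA_c(y^*)$.

\begin{lemma}\label{lem:coeff}
The function $F$ extends continuously to $\cO$. There are $j_0$ and $C_0\ge0$ such that
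\begin{equation}\label{coercive}
	F(\delta)\ge\varepsilon\|\delta\|_\omega^2-C\sum_{j\le j_0}\delta_j^2
\end{equation}
and $F+C_0|\delta|^2$ is convex. Either $C_0=0$ or $\omega_j\to\infty$.
\end{lemma}
\begin{proof}
Since $y^*$ is a critical point, $F$ is the sum of the second order Taylor remainders of the trace term and of the logarithmic terms in \eqref{action}. Call the first remainder $\cB$. The second is non-negative and convex.

\emph{Case} (J). The logarithmic terms are $-\sum_j(e_j\log y_j+e_j'\log(1-y_j))$, where $e_j$ and $e_j'$ are positive and equal to $j/2+O(1)$. The trace term has bounded first derivatives and a banded Hessian with bounded entries, uniformly in $y$. So \eqref{string} implies $y^*_j\to1/2$. Moreover,
\[
	|\cB(\delta)-\cB(\delta')|\le C|\delta-\delta'|(|\delta|+|\delta'|),
\]
and $\cB+C_0|\delta|^2$ is convex for some $C_0$. The logarithmic remainder is
\[
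	\sum_j\Big(e_jG\Big(\frac{y_j}{y_j^*}\Big)+e_j'G\Big(\frac{1-y_j}{1-y_j^*}\Big)\Big).
\]
It is at least $\frac12\sum_je_j\delta_j^2$, and it is continuous on $\cO$ because $y_j^*\to1/2$. This proves the lemma in case (J).

\emph{Cases} (G) \emph{and} (L). Here the action has the same variations as
\[
	\tr W(K)-\sum_ne_n\log\gamma_n^2 ,
\]
where $K$ is a Jacobi matrix with off-diagonal entries $\gamma_n$, the polynomial $W$ has degree $2d$ and positive leading coefficient, and $\varepsilon n\le e_n\le Cn$. In case (G), $K=J$, $W=V$ and $e_n=n+c$. In case (L), $K$ has zero diagonal and $\gamma_n=y_n$, and we take $W(x)=V(x^2)/2$, $e_{2n-1}=n+c+a$, $e_{2n}=n+c$. Indeed, writing $J=MM^t$ with $M$ bidiagonal, we have $K^2\cong MM^t\oplus M^tM$.

Let $K_*$ and $\gamma_n^*$ correspond to $y^*$. Then $W'(K_*)(n,n)=0$, by parity in case (L), and $\gamma^*_nW'(K_*)(n,n+1)=e_n$. So the $n$th diagonal entry of $K_*W'(K_*)$ is $e_{n-1}+e_n$, with $e_0=0$. Since $xW'\ge\varepsilon x^{2d}-C$, we get $K_*^{2d}(n,n)\le Cn$. Express matrix entries as integrals against the orthonormal polynomials of $K_*$ and apply H\"older's inequality. This shows that the entries in row $n$ of $K_*$ are $O(n^{1/(2d)})$, and that $|W'(K_*)(n,n+1)|\le Cn^{1-1/(2d)}$. Hence
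\begin{equation}\label{growth}
	\varepsilon n^{1/(2d)}\le\gamma_n^*\le Cn^{1/(2d)} .
\end{equation}

Put $E=K-K_*$. Then $\cB$ is a finite linear combination of traces of words with at least two factors $E$ and at most $2d-2$ factors $K_*$. All the matrices are banded, so each word defines a bounded multilinear form on $\ell^2(\omega)$. The logarithmic remainder is $2\sum_ne_nG(\gamma_n/\gamma_n^*)$. It is continuous on $\cO$, since $e_n/(\gamma_n^*)^2\le Cn^{1-1/d}$ by \eqref{growth}. Thus $F$ extends continuously.

For the remaining claims we may take $\delta$ finitely supported and replace $K$, $K_*$ by large finite blocks. The trace of a convex function of a symmetric matrix is convex. Since $W+Cx^2$ is convex, so is $\cB+C_0|\delta|^2$ for some $C_0$. By Taylor's formula,
\[
	W(x)-W(x')-W'(x')(x-x')\ge(x-x')^2\big(\varepsilon x'^{\,2d-2}-C\big).
\]
Let $(x_i,f_i)$ and $(x_j',f_j')$ be the orthonormal eigenpairs of $K$ and $K_*$. Sum this inequality with the weights $\langle f_i,f_j'\rangle^2$, and use $(x_i-x_j')\langle f_i,f_j'\rangle=\langle f_i,Ef_j'\rangle$. We obtain
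\[
	\cB\ge\varepsilon\|EK_*^{d-1}\|_{HS}^2-C\|E\|_{HS}^2 .
\]
The entries $(n,n+d)$ and $(n,n+d-1)$ of $EK_*^{d-1}$ are
\begin{gather*}
	E(n,n+1)\,\gamma^*_{n+1}\cdots\gamma^*_{n+d-1},\\
	E(n,n)\,\gamma^*_n\cdots\gamma^*_{n+d-2}+E(n,n+1)\,O(n^{(d-1)/(2d)}).
\end{gather*}
By \eqref{growth}, $\|EK_*^{d-1}\|_{HS}^2\ge\varepsilon\|\delta\|_\omega^2$. If $d\ge2$, then $\omega_j\to\infty$ and \eqref{coercive} follows. If $d=1$, then $\cB$ is a positive multiple of $\|E\|_{HS}^2$, so \eqref{coercive} holds and we may take $C_0=0$.
\end{proof}

\medskip
\noindent{\bf Step 5. Conclusion.}
\begin{proof}[Proof of Theorem~{\rm\ref{thm:sum}}]
Put $\delta=y-y^*$ and $\delta^{[k]}=y^{[k]}-y^*$, and let $\mu^{[k]}$ have coordinates $y^{[k]}$. Lemma~\ref{lem:step} with $u=0$ gives $F(\delta^{[k]})=S(\mu^{[k]})$. The first $k$ moments of $\mu^{[k]}$ are those of $\mu$. So Lemma~\ref{lem:lsc}(i) yields
\begin{equation}\label{half}
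	S(\mu)\le\liminf_{k\to\infty} F(\delta^{[k]}).
\end{equation}
This proves \eqref{sumrule} when $S(\mu)=\infty$. It also shows that if $\delta\in\ell^2(\omega)$, then $S(\mu)\le\lim_k F(\delta^{[k]})=F(\delta)<\infty$.

Conversely, let $S(\mu)<\infty$. By Lemmas~\ref{lem:lsc}(ii) and \ref{lem:dense}, there are $u_k\in\cC_0$ such that $S(\mu^{u_k})\to S(\mu)$ and all moments converge. Let $y^*+\delta^k$ be the coordinates of $\mu^{u_k}$. Then $\delta^k\to\delta$ coordinatewise, and $F(\delta^k)\to S(\mu)$ by Lemma~\ref{lem:step}. By \eqref{coercive}, the sequence $(\delta^k)$ is bounded in $\ell^2(\omega)$. Hence $\delta\in\cO$ and $\delta^k\to\delta$ weakly.

By Mazur's lemma, the continuous convex function $F+C_0|\cdot|^2$ is weakly lower semicontinuous on $\cO$. Also $C_0|\delta^k|^2\to C_0|\delta|^2$, because $C_0=0$ or $\omega_j\to\infty$. Therefore $F(\delta)\le S(\mu)$. Together with \eqref{half}, this proves \eqref{sumrule} and \eqref{gem}.
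\end{proof}

\section{Associated polynomials}
The associated polynomials of order $k$ of a Jacobi matrix $J$ are the orthogonal polynomials of the matrix $J^{(k)}$ obtained by deleting its first $k$ rows and columns. Take $c=0$ in the next theorem. It says that in case (G) the limit for $\beta N\to2k$ is the measure of the $k$th associated polynomials of $w$, up to a perturbation in $\ell^2(\omega)$. This notion of closeness is fine enough to detect the exact temperature. For $k\ge1$, the perturbation vanishes only for Gaussian weights.

\begin{theorem}
Let $w$ be of type {\rm(G)}, let $c,c'\ge0$, and let $k\ge1$ be an integer.

{\rm(i)} The coordinates of $J_c^{(k)}$ and $J_{c'}$ differ by an element of $\ell^2(\omega)$ if and only if $c'=c+k$.

{\rm(ii)} We have $J_c^{(k)}=J_{c+k}$ if and only if $V$ is quadratic.
\end{theorem}
\begin{proof}
(i) Let $\psi_n$ be as in the proof of Lemma~\ref{lem:finite}, for the measure $\nu_c$. The spectral measure of $J_c^{(k)}$ has Stieltjes transform $-\psi_k/(b_k\psi_{k-1})$. On the real axis, $b_k\im(\psi_k\bar\psi_{k-1})=-\pi\nu_c\neq0$. So this measure has density $\nu_c/|b_k\psi_{k-1}|^2$. By \eqref{TBA}, its logarithmic density with respect to $\nu_{c'}$ is
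\[
	u=2cU_c-2c'U_{c'}-2\log|\psi_{k-1}|+const .
\]
Repeated use of \eqref{TBA} and $U_c'=H\nu_c$ shows that $\nu_c$ is a Schwartz function, and likewise $\nu_{c'}$. Hence $u$ is smooth, and as $|x|\to\infty$,
\[
	U_c,\ U_{c'}=\log|x|+O(1/x),\qquad \psi_{k-1}=-b_1\cdots b_{k-1}\,x^{-k}(1+O(1/x)).
\]
These expansions may be differentiated. So $u-(c+k-c')\log(1+x^2)$ is a constant plus a function in $H^1(\R)$. Since $\cE(\log(1+x^2))=\infty$, the claim follows from \eqref{gem}.

(ii) If $V$ is quadratic, then $a_n$ is constant and $b_n^2$ is proportional to $n+c$, with constants independent of $c$. So the equality holds.

Now let $d\ge2$ and suppose that the equality holds. The entry $b_{k+d-1}$ of $J_c$ is the $(d-1)$th off-diagonal entry of $J_c^{(k)}$. By \eqref{string}, the derivatives of $\tr V(J_c)$ and $\tr V(J_c^{(k)})$ in this entry both equal $2(k+d-1+c)/b_{k+d-1}$. Expand the traces in closed paths. The difference of the two derivatives comes from paths that visit both site $k$ and site $k+d$. Since their length is at most $2d$, they run straight from one site to the other and back. Their contribution is a positive multiple of $b_k^2\cdots b_{k+d-2}^2\,b_{k+d-1}$, which is not zero. This is a contradiction.
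\end{proof}

\end{document}
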